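\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rat}[1]{\mathbb{R}^{#1}}
\newcommand{\vm}{v_{\max}}
\newcommand{\bl}{\mathbf{l}}

\begin{document}

\title[Local Abstractions for Infinite Horizon Planning]{Local Abstractions for Infinite Horizon Planning in Multi-Agent Systems with Subexponential Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This report asks when high level plans for $N$ coupled agents can be computed without composing the discrete models of the whole network. We consider single integrators with bounded Lipschitz couplings and small free inputs, which evolve in a bounded invariant workspace and interact over a graph of bounded degree. We assume that solutions with a common input separate at most subexponentially in an $\ell^p$ norm, as happens for consensus and for couplings given by convex potentials. For finite $p$, all such systems on a class of graphs admit local abstractions, with a radius independent of $N$ and of the time horizon, if and only if the class excludes arbitrarily deep Lipschitz embedded binary trees. This covers every class of subexponential growth. For $p=\infty$ bounded degree suffices. A local abstraction contains every sampled behaviour that the entire network can generate with a prescribed fraction $\lambda<1$ of the input bound. Conversely, under a sliding mode feedback, the agents at its center execute each of its infinite paths exactly, whatever the agents beyond the radius do. On classes without deep trees we obtain a distributed algorithm with $O(\log^*N)$ rounds, which fulfils at least $1-\varepsilon$ times as many local $\omega$-regular tasks of bounded size as the best centralized plan with the reduced input bound.
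\end{abstract}

\maketitle

\section{Introduction}

Finite abstractions reduce the synthesis of controllers for temporal logic tasks to a search in a graph \cite{BK}, \cite{Tab}. For a multi-agent system this graph is exponentially large in the number of agents. A typical task, such as patrolling two regions forever while avoiding a third, mentions only one or two of them. However, when the agents are dynamically coupled and their inputs are weaker than the coupling, the motion available to an agent depends on its neighbors, theirs depends on further agents, and over an unbounded time horizon the entire network appears to be involved.

Boskos and Dimarogonas \cite{BD} constructed for such systems one transition system per agent, whose transitions are labelled by the cells of the agent's neighbors. They proved that every infinite path in the product of all these models can be implemented, and named distributed planning as the next objective. Later work enlarged the neighborhoods used for a single transition \cite{BDdeg}, treated timed specifications \cite{NHVD}, and removed the global bounds on the dynamics over a finite horizon \cite{BDfin}. These models are constructed locally. Yet, except for special interconnections and tasks, a plan is certified by a path in their full product.

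Several other lines of research are relevant. Liu \cite{Liu} showed that centralized abstractions of discrete time systems can be made complete up to an arbitrarily small margin. Compositional abstractions of finite and infinite networks are available under incremental stability and small-gain conditions \cite{PPD}, \cite{LNZ}, which require strict attenuation and thus leave out couplings of consensus type. For linear networks, spatial decay yields approximately local controllers \cite{DNM}, and exactly localized responses can be designed when they exist, with an effort proportional to the disturbance \cite{WMD}. The effect of a malfunctioning node on a linear network with bounded inputs is estimated in \cite{BNO}. We know of no earlier result which provides, for nonlinear couplings that dominate the inputs and need not attenuate, a sound and complete infinite horizon model of an agent with size independent of the network.

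Here we obtain such models for the systems of \cite{BD} on a bounded workspace and a graph of bounded degree. The additional hypothesis on the dynamics is that trajectories with the same input do not separate exponentially fast in some $\ell^p$ norm. We compose only the models of the agents within distance $r$ from those that carry the task, and let the labels on the boundary of this set be chosen freely. This is a relaxation, in which the rest of the network is assumed to be as helpful as possible. Our main result, Theorem \ref{thm:main}, determines when its plans can nevertheless be executed exactly and for all time, even if the rest of the network is hostile. For $p<\infty$, a radius $r$ independent of the number of agents exists for all choices of the system constants if and only if the class of graphs excludes deep Lipschitz embedded binary trees. For $p=\infty$ it always exists. Completeness holds relative to a fraction $\lambda<1$ of the input bound, which may be arbitrarily close to one.

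Two distributed planning results follow. Recurrent local tasks that are feasible one at a time are feasible all together, with a period independent of the network size. On classes without deep trees, the number of fulfilled local $\omega$-regular tasks admits a distributed approximation scheme. Both results are subject to the same input margin. The constants involved are large, so the results concern the dependence on the number of agents and on the horizon, and make no claim of practical efficiency.

The proofs draw on several known ideas. Decay in time, combined with a bound on the speed of propagation \cite{LR}, \cite{MPPT}, gives approximate locality in dissipative lattice systems \cite{CLMP}. Terms of sign type produce compactly supported solutions of parabolic problems \cite{BF}. Confinement of faults to a fixed radius is a notion from distributed computing \cite{NA}. The condition on the graphs originates in the theory of supramenable groups \cite{Ros}, \cite{KMR}, and the passage from expansion to trees in \cite{BS}. The clustering in our planning algorithm adapts the method of \cite{KMNW}. The new ingredient is a feedback with two alternating phases, under which the \emph{set} of agents with nonzero tracking error must expand backwards in time.

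Section 2 collects the notation and the required graph theory. Section 3 states the assumptions and describes the control laws, and Section 4 defines the local abstractions. The tracking properties of the control laws are established in Section 5. Section 6 contains the main theorem and its consequences for planning. The examples of Section 7 show that the hypotheses cannot be dropped. Section 8 concludes, and two technical proofs are deferred to the Appendix.

\section{Preliminaries and Notation}

The Euclidean norm is denoted by $|\cdot|$, the cardinality of a set by $\#$, and $a_+:=\max\{a,0\}$. For $x=(x_1,\ldots,x_N)\in\Rat{Nn}$ and $1\le p\le\infty$, we write $\|x\|_p$ for the $\ell^p$ norm of $(|x_1|,\ldots,|x_N|)$. We set ${\rm Sgn}(z):=\{z/|z|\}$ for $z\in\Rat{n}\setminus\{0\}$, and let ${\rm Sgn}(0)$ be the closed unit ball.

The agents $\N:=\{1,\ldots,N\}$ are the vertices of an undirected graph $G$. For $F\subset\N$, the set $B_r(F)$ consists of the vertices at graph distance at most $r$ from $F$, and $B_r(i):=B_r(\{i\})$. Throughout, $\G$ is a class of finite graphs with degrees at most $\Delta$, so that $\#B_r(i)\le(\Delta+1)^r$.

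\begin{dfn}\label{dfn:tree}
An \textbf{$(\ell,h)$-tree} in $G$ is an injective map $\phi$ from the binary words of length at most $h$ to $\N$, such that $\phi(\omega0),\phi(\omega1)\in B_\ell(\phi(\omega))$ for each word $\omega$ of length less than $h$. The class $\G$ is \textbf{supramenable} if for every $\ell$ there exists $h$ such that no graph in $\G$ has an $(\ell,h)$-tree. $\triangleleft$
\end{dfn}

The name is borrowed from the corresponding characterization of supramenable groups \cite{KMR}. An $(\ell,h)$-tree places at least $2^h$ vertices in a ball of radius $\ell h$. Hence $\G$ is supramenable whenever the largest size of a ball of radius $r$ in its graphs grows subexponentially in $r$. Subgraphs of a lattice of fixed dimension are an example. The class of all binary trees is not supramenable.

Trees will be produced by the following lemma. The sets in its statement may overlap, so injectivity across different levels requires an argument.

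\begin{lemma}\label{lemma:tree}
Let $A_0,\ldots,A_h\subset\N$ and $i\in A_0$. Assume that
\begin{equation}\label{expansion}
\#(B_\ell(F)\cap A_{k+1})\ge16\,\#F,\quad\forall\, 0\le k<h,\ F\subset A_k\cap B_{k\ell}(i).
\end{equation}
Then $G$ has an $(\ell,h)$-tree.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\section{Problem Formulation}

The workspace $D\subset\Rat{n}$ is open, and any two of its points are joined by a curve in $D$ of length at most $R$. The agents obey
\begin{equation}\label{system}
\dot x_i=f_i(x)+v_i,\quad x_i\in D,\quad i\in\N,
\end{equation}
where, for certain $M,L>0$ and all $x,x'\in D^N$,
\begin{equation}\label{bounds}
|f_i(x)|\le M,\qquad |f_i(x)-f_i(x')|\le L\max_{j\in B_1(i)}|x_j-x_j'|.
\end{equation}
Thus $f_i$ depends only on agent $i$ and on some or all of its neighbors, and directed interactions are allowed. An input is \emph{admissible} if it is measurable and $|v_i(t)|\le\vm$ for all $i$ and $t$. The bound $\vm>0$ may be arbitrarily small compared with $M$. A \emph{trajectory} is a solution of \eqref{system} with an admissible input, and a \emph{$\lambda$-trajectory} is one with $|v_i(t)|\le\lambda\vm$ for all $i$ and $t$. We impose the Invariance Assumption of \cite{BD}, stated here for measurable inputs, together with a Sensitivity Assumption.

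\smallskip
\noindent\textbf{(IA)} Each trajectory that starts in $D^N$ exists and stays in $D^N$ on $[0,\infty)$. $\triangleleft$

\smallskip
\noindent\textbf{(SA)} There are $p\in[1,\infty]$ and $\beta:[0,\infty)\to[1,\infty)$ with $t^{-1}\log\beta(t)\to0$ as $t\to\infty$, such that any two trajectories $x,x'$ with the same input satisfy
\[
\|x(t)-x'(t)\|_p\le\beta(t)\|x(0)-x'(0)\|_p,\quad\forall t\ge0.\quad\triangleleft
\]

From now on a \emph{system} satisfies \eqref{system}, \eqref{bounds}, (IA) and (SA). We call $R,L,M,\vm,p,\beta$ its \emph{data}. Independence of $N$ always refers to systems with the same data.

\begin{rem}
Let $g_i$ satisfy $\langle z-z',g_i(z)-g_i(z')\rangle\le0$ for all $z,z'$, as does the field in \cite{BD} which repels the agents from the boundary. Then (SA) holds with $\beta\equiv1$ in the following cases.

\noindent\textbf{(i)} $f_i(x)=g_i(x_i)-\sum_j\nabla V_{ij}(x_i-x_j)$, with $V_{ij}=V_{ji}$ convex and even. Here $\langle x-x',f(x)-f(x')\rangle\le0$, so we can take $p=2$. The controllers for connectivity and invariance in \cite{BDcon}, which motivate \cite{BD}, have this form.

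\noindent\textbf{(ii)} $f_i(x)=g_i(x_i)+\sum_jb_{ij}(x_j-x_i)$, with arbitrary $b_{ij}\ge0$. Here the largest of the distances $|x_i-x_i'|$ cannot increase, so we can take $p=\infty$. $\triangleleft$
\end{rem}

We want an agent to follow a motion whose feasibility has been checked only in its vicinity. This leads to the next notion.

\begin{dfn}\label{dfn:plan}
Let $C\subset\N$ and $0<\eta\le\vm$. A \textbf{local plan} on $C$ with \textbf{reserve} $\eta$ is a measurable map $y:[0,\infty)\to D^N$ such that, for each $j\in C$, the component $y_j$ is locally absolutely continuous and $w_j:=\dot y_j-f_j(y)$ satisfies $|w_j|\le\vm-\eta$ almost everywhere. For $j\notin C$ we set $w_j:=0$. $\triangleleft$
\end{dfn}

The components of $y$ outside $C$ obey no dynamics, and the corresponding agents are not expected to follow them. With $e_j:=x_j-y_j$, we assign to the agents $j\in C$ the feedback
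\begin{equation}\label{feedback}
v_j\in w_j(t)-\kappa e_j-\sigma(t)\,{\rm Sgn}(e_j),\qquad\kappa:=\frac{\eta}{2R}.
\end{equation}
The gain $\sigma$ has period $P:=1/L+T$ and is given by
\begin{equation}\label{gain}
\sigma(t):=\begin{cases}\eta/2,&0\le t<1/L\quad\text{(strong phase)},\\ \sigma_0:=\frac{\eta}{40}\exp(-2LT),&1/L\le t<P\quad\text{(weak phase)},\end{cases}
\end{equation}
with $T$ to be selected in Section 5. The feedback is bounded by $\vm$ and needs only a clock, the signals $y_j,w_j$ and the agent's own state.

An \emph{execution} of the plan is a measurable $D^N$-valued map $x$, defined on $[0,\infty)$ or on an interval $[0,\tau]$, whose components in $C$ are locally absolutely continuous and satisfy \eqref{system}, \eqref{feedback} almost everywhere. Its other components are arbitrary. If the other agents use admissible inputs, or feedback laws of the same type, executions exist from every initial state. Indeed, the closed loop is a differential inclusion whose right hand side is bounded, convex and compact valued, measurable in $t$ and upper semicontinuous in $x$. It therefore has local solutions \cite[Section 5]{Dei}. These are trajectories, and extend to all times by (IA).

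The two phases have different purposes. In the weak phase the linear term, although small, has enough time to reduce the error in $\ell^p$ by a large factor. The strong phase is too short for errors to travel far, and it removes completely every small error that is surrounded by small errors. A bound on the norm of the error is thereby converted into a bound on the number of agents that are off the plan.

\section{Local Abstractions for Multi-Agent Systems}

Fix $\lambda\in[0,1)$. A \emph{discretization} consists of a time step $\delta t>0$, a finite partition $\{S_l\}_{l\in\I}$ of $D$ into nonempty cells of diameter at most $d_{\max}$, and reference points $c_l\in S_l$, where
\begin{equation}\label{discretization}
\eta:=\frac{(1-\lambda)\vm}{3},\qquad\delta t\le\frac{\eta}{2L(M+\vm)},\qquad d_{\max}\le\frac{\eta\,\delta t}{10}.
\end{equation}
In particular $L\delta t\le1/6$. For $\vm<M$, the admissible diameter is of order $(1-\lambda)^2\vm^2/(LM)$, as in \cite{BD}. The \emph{trace} of a set $J\subset\N$ along $x$ is the sequence in $\I^J$ which records the cells of $x_j(m\delta t)$, $j\in J$, for $m=0,1,\ldots$

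We use an explicit variant of the individual transition systems of \cite{BD}. For a cell configuration $\bl$ of a set containing $B_1(i)$, let $f_i(c_{\bl})$ be the value of $f_i$ at the corresponding reference points.

\begin{dfn}\label{dfn:ts}
\textbf{(i)} The \textbf{individual transition system} $TS_i$ has state set $\I$. For $\bl\in\I^{B_1(i)}$, it has the transition $l_i\overset{\bl}{\longrightarrow}l_i'$ iff the segment from $c_{l_i}$ to $c_{l_i'}$ lies in $D$ and
\begin{equation}\label{transition}
|c_{l_i'}-c_{l_i}-\delta t f_i(c_{\bl})|\le(\lambda\vm+\eta)\delta t.
\end{equation}
\textbf{(ii)} For $C\subset\N$, the \textbf{local abstraction} $TS_C$ has state set $\I^C$. It has the transition $\bl\longrightarrow\bl'$ iff $\bl$ can be extended to a cell configuration of $B_1(C)$ under which every $i\in C$ has a transition from $l_i$ to $l_i'$ in $TS_i$. A \textbf{path} is an infinite sequence $\bl^0\longrightarrow\bl^1\longrightarrow\cdots$. $\triangleleft$
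\end{dfn}

Notice that $TS_C$ is determined by the functions $f_i$ with $i\in C$, and that the extensions used at different steps need not be related.

\begin{prop}\label{prop:abstraction}
For every $C\subset\N$ the following hold.

\noindent\textbf{(i)} For each path of $TS_C$ there is a local plan $y$ on $C$ with reserve $\eta$, such that $y_j(m\delta t)=c_{l_j^m}$ for all $j\in C$ and $m\ge0$.

\noindent\textbf{(ii) (Completeness)} The trace of $C$ along any $\lambda$-trajectory is a path of $TS_C$. In particular, every state of $TS_C$ has a successor.
\end{prop}

\begin{proof}
\textbf{Proof of (i).} For $j\in C$, let $y_j$ interpolate the points $c_{l_j^m}$ linearly. By \eqref{transition} its speed is at most $M+\vm$. For $j\in B_1(C)\setminus C$, let $y_j$ be equal on $[m\delta t,(m+1)\delta t)$ to the reference point given by the extension of $\bl^m$. Take the remaining components constant. On that interval, each component in $B_1(C)$ is within $(M+\vm)\delta t\le\eta/(2L)$ of its reference point at step $m$. Hence
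\begin{equation}\label{polygon}
|\dot y_j-f_j(y)|\le\lambda\vm+\eta+\tfrac{\eta}{2}\le\vm-\eta,\quad j\in C.
\end{equation}

\noindent\textbf{Proof of (ii).} Let $\bl^0\bl^1\cdots$ be the trace of $\N$ along a $\lambda$-trajectory $x$. During step $m$, every $x_j$ is within $d_{\max}+(M+\vm)\delta t$ of $c_{l_j^m}$. Integration of \eqref{system} gives
\begin{align*}
|c_{l_i^{m+1}}-c_{l_i^m}-\delta tf_i(c_{\bl^m})|&\le2d_{\max}+\delta t\big(\lambda\vm+Ld_{\max}+L(M+\vm)\delta t\big)\\
&\le\delta t\big(\lambda\vm+\tfrac{\eta}{5}+\tfrac{\eta}{60}+\tfrac{\eta}{2}\big),
\end{align*}
so \eqref{transition} holds for all agents. It remains to check that the segments lie in $D$. Interpolate the reference points of all $N$ agents linearly. The resulting curve starts in $D^N$ and satisfies \eqref{polygon} for every $j\in\N$ up to its first exit from $D^N$. It is thus a trajectory up to that time, and by (IA) no exit occurs. The last assertion follows by applying zero input from the reference points of the given state.
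\end{proof}

The difficulty lies in the converse direction, which we formalize as follows.

\begin{dfn}\label{dfn:sound}
A radius $r$ is \textbf{sound} for a system and a discretization if, for each $J\subset\N$ and each path of $TS_C$ with $C=B_r(J)$, the agents in $C$ have feedback laws bounded by $\vm$ with the following property. Whenever these agents start in the initial cells of the path, the trace of $J$ coincides with the restriction of the path to $J$, for every motion in $D$ of the agents outside $C$. $\triangleleft$
\end{dfn}

For a sound radius, any property of the trace of $J$ that the whole network can achieve with inputs bounded by $\lambda\vm$ is therefore satisfied by a path of $TS_{B_r(J)}$, and can be enforced by the agents in $B_r(J)$ alone.

\section{Tracking Properties of the Control Laws}

In this section $\eta\in(0,\vm]$ is arbitrary. Set $\theta:=\eta/(10L)$ and select, in this order, a positive integer $\ell_1$, a time $T>0$ and a positive integer $\ell_2$ with
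\begin{gather}
2^{-\ell_1}R\exp(2)\le\theta,\qquad\nu:=(\Delta+1)^{\ell_1},\label{const1}\\
\beta(T)\exp(-\kappa T)R\le\frac{\theta}{32\nu},\qquad2^{-\ell_2}R\exp(2LT)\le\frac{\theta}{8}.\label{const2}
\end{gather}
Such a $T$ exists because $\beta$ is subexponential, and it completes the definition of \eqref{gain}. Let $\ell:=\ell_1+\ell_2$, and let $t_m:=mP+1/L$, $m\ge0$, be the instants at which the strong phases end. We start with a standard propagation bound.

\begin{lemma}\label{lemma:speed}
Let $a_j:[0,\tau]\to[0,R]$, $j\in\N$, be measurable, and let $c\ge0$, $q\ge1$. If
\begin{equation}\label{integral}
a_j(t)\le c+L\int_0^t\max_{k\in B_1(j)}a_k(s)\,ds,\quad\forall t\in[0,\tau],
\end{equation}
for all $j\in B_q(i)$, then $\max_{k\in B_1(i)}a_k(t)\le c\exp(Lt)+2^{-q}R\exp(2Lt)$ on $[0,\tau]$.
\end{lemma}

\begin{proof}
The functions $\mu_k:=\max_{j\in B_k(i)}a_j$ satisfy $\mu_k(t)\le c+L\int_0^t\mu_{k+1}$ for $1\le k\le q$, and $\mu_{q+1}\le R$. By iteration, $\mu_1(t)\le c\exp(Lt)+R(Lt)^q/q!$. Finally, $(2Lt)^q/q!\le\exp(2Lt)$.
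\end{proof}

Next, fix a local plan $y$ on $C$ and consider the auxiliary system in which all agents apply only the linear part of the feedback:
\begin{equation}\label{damped}
\dot z_j=f_j(z)+w_j(t)-\kappa(z_j-y_j(t)),\quad j\in\N.
\end{equation}
Its inputs are admissible, so its solutions remain in $D^N$ by (IA).

\begin{lemma}\label{lemma:damping}
If two solutions $z,z'$ of \eqref{damped} differ at time $s$ in at most $q$ components, then
\[
\|z(s+T)-z'(s+T)\|_p\le\beta(T)\exp(-\kappa T)R\,q^{1/p},
\]
where $q^{1/p}:=1$ for $p=\infty$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Now fix an execution $x$. For $j\in C$, the function $|e_j|$ is locally absolutely continuous, its derivative vanishes almost everywhere on $\{e_j=0\}$, and
\begin{equation}\label{error}
\frac{d}{dt}|e_j|\le L\max_{k\in B_1(j)}|e_k|-\sigma(t)\quad\text{almost everywhere on }\{e_j\ne0\}.
\end{equation}
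In particular, with time measured from any instant $s$, the errors satisfy \eqref{integral} for each $j\in C$ with $|e_j(s)|\le c$.

\begin{lemma}\label{lemma:strong}
Let a strong phase begin at time $s$. Assume that $B_{\ell_1}(j)\subset C$ and that $|e_k(s)|\le\theta$ for all $k\in B_{\ell_1}(j)$. Then $|e_j(s+t)|\le(|e_j(s)|-\eta t/10)_+$ for $0\le t\le1/L$. In particular, $e_j(s+1/L)=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:speed} and \eqref{const1}, the errors in $B_1(j)$ are at most $(\exp(1)+1)\theta\le4\theta$ during the phase. The right hand side of \eqref{error} is thus at most $4L\theta-\eta/2=-\eta/10$.
\end{proof}

The following proposition is the core of the argument. It holds on every graph of degree at most $\Delta$ and concerns the sets
\[
E_m:=\{j\in\N:e_j(t_m)\ne0\}.
\]

\begin{prop}\label{prop:expansion}
Let $F\subset E_{m+1}$ and assume that $B_\ell(F)\subset C$. Then
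\begin{equation}\label{backward}
\#(B_\ell(F)\cap E_m)\ge16\,\#F.
\end{equation}
If $p=\infty$, then $F$ is empty.
\end{prop}

\begin{proof}
The interval $[t_m,t_{m+1}]$ consists of a weak phase, which ends at $s:=t_m+T$, and a strong phase.

\noindent\textbf{STEP 1: The strong phase.} Let $F':=\{k\in B_{\ell_1}(F):|e_k(s)|>\theta\}$. By Lemma \ref{lemma:strong}, each $j\in F$ is within distance $\ell_1$ from an element of $F'$. Therefore
\begin{equation}\label{count}
\#F\le\nu\,\#F'.
\end{equation}

\noindent\textbf{STEP 2: Comparison with the auxiliary system.} Let $U:=B_\ell(F)$. Consider the solutions $z,z'$ of \eqref{damped} on $[t_m,s]$ with
\[
z'(t_m)=y(t_m),\qquad z_j(t_m)=\begin{cases}x_j(t_m),&j\in U,\\y_j(t_m),&j\notin U.\end{cases}
\]
These initial states differ in $q:=\#(U\cap E_m)$ components. For $j\in U$, both $x_j-z_j$ and $y_j-z_j'$ vanish at $t_m$. Since $U\subset C$, they satisfy
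\begin{align*}
\dot x_j-\dot z_j&\in f_j(x)-f_j(z)-\kappa(x_j-z_j)-\sigma_0\,{\rm Sgn}(e_j),\\
\dot y_j-\dot z_j'&=f_j(y)-f_j(z')-\kappa(y_j-z_j').
\end{align*}
The terms with $\kappa$ can only decrease the norms. Hence \eqref{integral} holds on $U$ for $|x_j-z_j|$ with $c=\sigma_0T$, and for $|y_j-z_j'|$ with $c=0$. Since $LT\le\exp(LT)$, we get from \eqref{gain} that $\sigma_0T\exp(LT)\le\theta/4$. For $k\in F'$ we have $B_{\ell_2}(k)\subset U$, so Lemma \ref{lemma:speed} and \eqref{const2} give
\[
|x_k(s)-z_k(s)|\le\tfrac{\theta}{4}+\tfrac{\theta}{8},\qquad|y_k(s)-z_k'(s)|\le\tfrac{\theta}{8}.
\]
Consequently $|z_k(s)-z_k'(s)|>\theta/2$ for all $k\in F'$.

\noindent\textbf{STEP 3: Counting.} By Lemma \ref{lemma:damping} and \eqref{const2}, $\|z(s)-z'(s)\|_p\le\theta q^{1/p}/(32\nu)$. For $p=\infty$ this forces $F'=\emptyset$, and then $F=\emptyset$ by \eqref{count}. For $p<\infty$ it gives $q\ge(16\nu)^p\,\#F'\ge16\,\#F$.
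\end{proof}

\begin{thm}\label{thm:tracking}
Assume that $\G$ is supramenable or that $p=\infty$. There exist $r$ and $T^*$, depending only on $\G,R,L,p,\beta$ and $\eta$, with the following property. Consider a system on a graph in $\G$, a local plan $y$ on $C$ with reserve $\eta$, any execution $x$, and an agent $i$ with $B_r(i)\subset C$. Then, as long as $x$ is defined:

\noindent\textbf{(i)} $x_i(t)=y_i(t)$ for all $t\ge T^*$.

\noindent\textbf{(ii)} If $|e_j(0)|\le\theta$ for all $j\in B_r(i)$, then $|e_i(t)|\le(|e_i(0)|-\eta t/10)_+$ for all $t\ge0$.

\noindent If $\beta$ and the sizes of the balls in $\G$ are polynomially bounded, then $r$ and $T^*$ can be taken $O(\eta^{-1}\log^2(1/\eta))$ as $\eta\to0$.
\end{thm}

\begin{proof}
For $p=\infty$ let $h:=1$. Otherwise, select $h\ge1$ such that no graph in $\G$ has an $(\ell,h)$-tree. Pick a positive integer $\ell_3$ with
\begin{equation}\label{const3}
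2^{-\ell_3}R\exp(2LhP)\le\sigma_0/L,
\end{equation}
and set $r:=h\ell+\ell_3$, $T^*:=t_h$.

\noindent\textbf{Claim I.} If $m\ge h$ and $B_{h\ell}(j)\subset C$, then $e_j(t_m)=0$.

For $p=\infty$ this is Proposition \ref{prop:expansion}. Let $p<\infty$, suppose that $j\in E_m$, and put $A_k:=E_{m-k}$ for $0\le k\le h$. If $k<h$ and $F\subset A_k\cap B_{k\ell}(j)$, then $B_\ell(F)\subset C$, and \eqref{backward} gives \eqref{expansion} with root $j$. By Lemma \ref{lemma:tree} the graph has an $(\ell,h)$-tree, which contradicts the choice of $h$. $\triangleleft$

\noindent\textbf{Claim II.} If $e_j(s)=0$ for all $j\in B_{\ell_3}(i)$, then $e_i=0$ on $[s,s+hP]$.

By Lemma \ref{lemma:speed} with $c=0$ and \eqref{const3}, the errors in $B_1(i)$ are at most $\sigma_0/L$ on this interval. Since $\sigma\ge\sigma_0$, it follows from \eqref{error} that $|e_i|$ does not increase. $\triangleleft$

Claim I applies to every $j\in B_{\ell_3}(i)$. Hence, by Claim II, $e_i$ vanishes on $[t_m,t_{m+1}]$ for each $m\ge h$, which proves (i). Under the hypothesis of (ii), Lemma \ref{lemma:strong} applies at time $0$ to every $j\in B_{\ell_3}(i)$. It yields the required bound on $[0,t_0]$, and $e_j(t_0)=0$ for these agents. Claim II then covers $[t_0,t_h]$, and (i) covers all later times. The conclusion at time $t$ uses the execution only on $[0,t]$.

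For the last assertion, we can take $\ell_1$ and $\log\nu$ of order $\log(1/\eta)$, and then $T$ and $\ell$ of order $\eta^{-1}\log(1/\eta)$. Trees are excluded as soon as $2^h$ exceeds the size of every ball of radius $h\ell$, so $h=O(\log(1/\eta))$ suffices. Finally, \eqref{const3} holds with $\ell_3=O(hP)$.
\end{proof}

\begin{rem}
Without supramenability, the \emph{number} of affected agents is still controlled. Proposition \ref{prop:expansion} with $F=E_{m+1}\setminus B_\ell(\N\setminus C)$ gives
\[
\#E_{m+1}\le\tfrac{1}{16}\#E_m+(\Delta+1)^\ell\,\#(\N\setminus C).
\]
Thus, on any graph of bounded degree, $k$ defecting agents eventually keep only $O(k)$ agents off the plan at the instants $t_m$. $\triangleleft$
\end{rem}

\section{Sound Local Abstractions and Distributed Planning}

Theorem \ref{thm:tracking} supplies the positive half of our main result. The example needed for the other half is constructed in Section 7.

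\begin{thm}\label{thm:main}
Let $\G$ be a class of finite graphs of bounded degree, let $n\ge1$ and $1\le p\le\infty$. The following statements are equivalent.

\noindent\textbf{(a)} $\G$ is supramenable or $p=\infty$.

\noindent\textbf{(b)} For all $R,L,M,\vm$, subexponential $\beta$ and $\lambda\in[0,1)$, there is a radius $r$ which is sound for every system with these data on a graph in $\G$, and for every discretization satisfying \eqref{discretization}.

\noindent Under \textup{(a)}, one can take $r$ from Theorem \ref{thm:tracking} with $\eta=(1-\lambda)\vm/3$ and the feedback laws \eqref{feedback}. From an arbitrary initial state in $D^N$, the same laws make the trace of $J$ agree with the path at all steps $m\ge m_0:=\lceil T^*/\delta t\rceil$.
\end{thm}

\begin{proof}
Assume (a), and consider a path of $TS_C$ with $C=B_r(J)$. Let the agents in $C$ apply \eqref{feedback} for the local plan of Proposition \ref{prop:abstraction}(i). For $i\in J$ and $m\ge m_0$, Theorem \ref{thm:tracking}(i) gives $x_i(m\delta t)=c_{l_i^m}\in S_{l_i^m}$. If the agents in $C$ start in the initial cells of the path, their errors at time $0$ are at most $d_{\max}\le\eta\delta t/10\le\theta$. Then Theorem \ref{thm:tracking}(ii) gives $x_i(t)=y_i(t)$ for all $t\ge\delta t$, so the trace agrees with the path at every step. This proves (b).

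If (a) fails, take the data of Proposition \ref{prop:example} below, any $\lambda$, and a discretization with $d_{\max}<1/2$. Given $r$, the systems $f^0,f^1$ of that proposition have the same local abstraction $TS_{B_r(i)}$. By Proposition \ref{prop:abstraction}(ii) for $f^0$, it has a path along which $i$ stays in the cell of the origin. No trajectory of $f^1$ realizes this trace of $i$, so $r$ is not sound for $f^1$.
\end{proof}

Under (a), a task of a group $J$ is thus planned on a model with at most $(\#\I)^{(\Delta+1)^r\#J}$ states, however large the network is. We next allow all agents to have tasks.

Fix the data, $\lambda$ and the discretization, and write $C_i:=B_{r+1}(i)$. A task of agent $i$ refers to the trace of $B_1(i)$ and is described by an automaton with at most $Q$ states. Planning takes place before the motion, in synchronous rounds in which neighbors exchange messages of arbitrary size. Initially an agent knows the fixed parameters, $N$, its own index, cell and task, and its transition system $TS_i$. We use the following result of Linial \cite{Lin}, applied to a power of $G$ and followed by the usual reduction of the number of colors. For fixed $\Delta$ and $k$, the agents can compute in $O(\log^*N)$ rounds a coloring with $(\Delta+1)^k$ colors in which distinct agents of equal color are at distance greater than $k$. Here $\log^*$ is the iterated logarithm. We fix such a coloring for $k=2r+2$, with $\chi:=(\Delta+1)^{2r+2}$ colors. Agents of equal color then have disjoint sets $C_i$.

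A \emph{recurrent task} of $i$ is a regular set $\Omega_i$ of nonempty finite words. It is fulfilled if words from $\Omega_i$ occur in the trace of $B_1(i)$ with arbitrarily late starting positions. Repeated surveillance rounds and repeated deliveries between neighbors are examples.

\begin{corollary}\label{cor:recurrent}
Assume that $\G$ is supramenable or $p=\infty$. Let each agent in a set $A$ have a recurrent task, and assume that each task is fulfilled by some $\lambda$-trajectory, which may depend on the task. Then the agents can compute in $O(\log^*N)$ rounds feedback laws bounded by $\vm$ that fulfil all tasks from every initial state. Each task is served in each of the consecutive blocks of $H$ steps, with $H$ independent of $N$. The guarantee for agent $i$ persists if agents outside $C_i$ abandon their controllers during the motion.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:abstraction}(ii), $TS_{C_i}$ has a path on which a word of $\Omega_i$ starts at step $m_0$ or later. After deleting a prefix, it starts at step $m_0$. By removing cycles in the product with the automaton, we may assume that its length is at most $H_0:=Q(\#\I)^{(\Delta+1)^{r+1}}$. Agent $i$ can find such a path after collecting the models of the agents in $C_i$.

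Divide time into slots of $m_0+H_0$ steps, and assign the slots to the colors cyclically. In a slot with the color of $i\in A$, the agents in $C_i$ apply the feedback for the path of $i$, with time measured from the start of the slot. The sets involved in one slot are disjoint, and the remaining agents apply zero input. By Theorem \ref{thm:tracking}(i), the selected word occurs during the slot, regardless of the state at its start and of the agents outside $C_i$. Hence $H:=\chi(m_0+H_0)$ has the required property.
\end{proof}

General tasks include safety requirements, which cannot be served in turns and may be in conflict. To treat them we use supramenability once more.

\begin{lemma}\label{lemma:cluster}
Let $\G$ be supramenable, $k\ge1$ and $\varepsilon'>0$. There is $\rho$ such that for every graph in $\G$, set $A'\subset\N$ and $i\in A'$, some nonempty $F\subset A'\cap B_\rho(i)$ satisfies $\#(B_k(F)\cap A')\le(1+\varepsilon')\#F$.
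\end{lemma}

\begin{proof}
Select an integer $q$ with $(1+\varepsilon')^q\ge16$, then $h$ such that no graph in $\G$ has a $(qk,h)$-tree, and let $\rho:=qkh$. Suppose that the conclusion fails, and let $F\subset A'\cap B_{\rho-qk}(i)$. The first $q$ iterates of the map $F\mapsto B_k(F)\cap A'$ lie in $B_\rho(i)$, and each iteration multiplies the cardinality by at least $1+\varepsilon'$. Hence $\#(B_{qk}(F)\cap A')\ge16\,\#F$. Lemma \ref{lemma:tree} with $A_0=\cdots=A_h=A'$ yields a $(qk,h)$-tree, a contradiction.
\end{proof}

\begin{corollary}\label{cor:general}
Let $\G$ be supramenable and $\varepsilon>0$. Let each agent in a set $A$ have a task given by a B\"uchi automaton with at most $Q$ states. Denote by ${\rm OPT}$ the largest number of tasks fulfilled by a single $\lambda$-trajectory from the given initial state. Then the agents can compute in $O(\log^*N)$ rounds feedback laws bounded by $\vm$ that fulfil at least $(1-\varepsilon){\rm OPT}$ tasks. Each agent searches only automata whose number and size are bounded independently of $N$.
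\end{corollary}

\begin{proof}
Let $k:=2r+2$, $\varepsilon':=\varepsilon/\chi$, and take $\rho$ from Lemma \ref{lemma:cluster}. All paths below start from the cells of the initial state.

\noindent\textbf{STEP 1: Elimination.} Let $A'$ consist of the agents $i\in A$ whose task is fulfilled by some path of $TS_{C_i}$. By completeness, $A'$ contains all agents whose tasks are fulfilled by an optimal $\lambda$-trajectory.

\noindent\textbf{STEP 2: Clustering.} Process the agents one after another. As long as the current agent $i$ belongs to $A'$, it selects a set $F$ as in Lemma \ref{lemma:cluster}, declares it a cluster, and removes $B_k(F)$ from $A'$. At the end $A'$ is empty. Distinct clusters are at distance greater than $k$, so the sets $B_{r+1}(F)$ are disjoint. The number of removed agents that belong to no cluster is at most $\varepsilon'\sum_F\#F$.

Agent $i$ reads and modifies $A'$ only inside $B_{\rho+k}(i)$. Therefore, after a second coloring with distance $2(\rho+k)$, the agents of each color can be processed in parallel. Apart from the coloring, the number of rounds is independent of $N$.

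\noindent\textbf{STEP 3: Planning in a cluster.} For each cluster $F$ compare two options. The first is a path of $TS_{B_{r+1}(F)}$ that fulfils as many tasks of $F$ as possible. The second takes a largest subset of $F$ with a single color in the first coloring, and uses for each of its agents the path from Step 1. Both are found by emptiness tests for B\"uchi automata of bounded size \cite{BK}. Implement the option with the larger number $n_F$ of tasks. By Theorem \ref{thm:main}, these tasks are fulfilled whatever happens outside $B_{r+1}(F)$.

\noindent\textbf{STEP 4: Counting.} By completeness and the first option, $n_F$ is at least the number of tasks of $F$ fulfilled by the optimal $\lambda$-trajectory. By the second option, $\#F\le\chi n_F$. Thus
\[
{\rm OPT}\le\sum_Fn_F+\varepsilon'\sum_F\#F\le(1+\varepsilon)\sum_Fn_F,
\]
which implies the result.
\end{proof}

\section{Examples}

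We first show that every class with deep trees carries a nonexpansive system in which remote agents determine the motion at the root. The tree is used to collect influence from its leaves, at a rate that the free inputs cannot oppose.

\begin{prop}\label{prop:example}
Assume that $\G$ is not supramenable. Let $1\le p<\infty$ and $D=(-2,2)^n$. There are constants $L$, $M$ and $0<\vm<M$ such that, for every $r$, there exist a graph in $\G$, an agent $i$, and two systems $f^0,f^1$ on that graph with these constants and $\beta\equiv1$, for which:

\noindent\textbf{(i)} $f_j^0=f_j^1$ for all $j\in B_r(i)$, and $f^0(0)=0$.

\noindent\textbf{(ii)} Along every trajectory of $f^1$, the first coordinate of $x_i(t)$ has lower limit at least $1/2$ as $t\to\infty$.
\end{prop}

\begin{proof}
\textbf{STEP 1: The weights.} Fix $\ell$ such that $\G$ has $(\ell,h)$-trees for all $h$. Take such a tree $\phi$ with $h=(\Delta+1)^r$, and let $i$ be its root. Each branch has $h+1$ distinct vertices and therefore leaves $B_r(i)$. Cut every branch at its first vertex outside $B_r(i)$. In the remaining tree all leaves lie outside $B_r(i)$, and every other node has two children.

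Join each child to its parent by a shortest path $j_0,\ldots,j_q$ in $G$, where $j_0$ is the child and $1\le q\le\ell$. For $0\le m<q$, give the ordered pair $(j_{m+1},j_m)$ the weight $1-m/(4\ell)$. Let $b_{jk}$ be the total weight given to $(j,k)$, and let $\mathcal V$ be the set of vertices on these paths. Set $b_j^0:=2$ at the leaves and $b_j^0:=0$ elsewhere, and define
\[
\gamma_j:=b_j^0+\sum_kb_{jk}-\sum_kb_{kj}.
\]
Each path with $j$ in its interior contributes $1/(4\ell)$ to $\gamma_j$. If $j$ is a leaf there is a further contribution $2-1$, and if it is another node of the tree, one of at least $2\cdot\frac34-1$. Hence $\gamma_j\ge1/(4\ell)$ on $\mathcal V$, and $\gamma_j=0$ elsewhere. The paths through $j$ start at distinct vertices of $B_\ell(j)$. Thus $b_j^0+\sum_kb_{jk}$ and $\gamma_j$ are at most $\Lambda:=2+(\Delta+1)^\ell$.

\noindent\textbf{STEP 2: The systems.} Let $\Pi$ be the projection onto $[-1,1]^n$ and $\mathbf u:=(1,0,\ldots,0)$. For $\xi\in\{0,1\}$ define
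\begin{equation}\label{example}
f_j^\xi(x):=\sum_kb_{jk}(x_k-x_j)+b_j^0(\xi\mathbf u-x_j)+\frac{\gamma_j}{p}x_j-3\Lambda(x_j-\Pi x_j),
\end{equation}
and let $\vm:=1/(16p\ell)$. Then (i) is clear, and \eqref{bounds} holds with constants that depend only on $\Lambda$ and $n$. At a point of $[-2,2]^{Nn}$ where a coordinate equals $2$, the velocity of that coordinate is at most $2\Lambda-3\Lambda+\vm<0$. The symmetric bound holds at $-2$, and (IA) follows.

For $a\in[0,\infty)^N$ put $(\mathcal Aa)_j:=\sum_kb_{jk}(a_k-a_j)-b_j^0a_j+\frac{\gamma_j}{p}a_j$. By convexity, $pa_j^{p-1}(a_k-a_j)\le a_k^p-a_j^p$ when $a_j>0$, and the right hand side is nonnegative when $a_j=0$. Since $\sum_{j,k}b_{jk}(a_k^p-a_j^p)=\sum_j(b_j^0-\gamma_j)a_j^p$, we obtain
\begin{equation}\label{dissipation}
p\sum_{j:a_j>0}a_j^{p-1}(\mathcal Aa)_j\le(1-p)\sum_jb_j^0a_j^p\le0.
\end{equation}
For two trajectories with the same input, the distances $a_j:=|x_j-x_j'|$ satisfy $\dot a_j\le(\mathcal Aa)_j$ where $a_j>0$, because $z\mapsto z-\Pi z$ is monotone. By \eqref{dissipation}, $\sum_ja_j^p$ does not increase. This is (SA) with $\beta\equiv1$.

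\noindent\textbf{STEP 3: Proof of (ii).} Let $u_j$ be the first coordinate of $x_j$ along a trajectory of $f^1$. Put $a_j:=(\frac12-u_j)_+$ for $j\in\mathcal V$, and $a_j:=0$ otherwise. Where $a_j>0$, we have $u_k-u_j\ge a_j-a_k$ for $k\in\mathcal V$ and $1-u_j\ge a_j$, and the last term of \eqref{example} has nonnegative first coordinate. Hence
\[
\dot a_j\le(\mathcal Aa)_j-\frac{\gamma_j}{2p}+\vm\le(\mathcal Aa)_j-\vm.
\]
By \eqref{dissipation} and $a_j\le3$, the function $W:=\sum_ja_j^p$ satisfies $\dot W\le-\frac{p\vm}{3}W$ almost everywhere. Thus $a_i(t)\to0$.
\end{proof}

The proposition is not tied to Definition \ref{dfn:ts}. It shows that no procedure which inspects only the dynamics in $B_r(i)$ can distinguish a network in which agent $i$ rests at the origin with zero inputs from one in which it cannot remain near the origin, even with the cooperation of all agents.

\begin{rem}\label{rem:chain}
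A chain illustrates the role of the remaining parameters. On the path $1,\ldots,N$, use \eqref{example} with $b_{j,j+1}=b_N^0=\Lambda=1$, all other weights zero, and $\gamma_j/p$ replaced by a constant $\alpha\in[0,1)$. Let $\vm\le1/2$. The computations of Step 2 give (IA) and the estimate in (SA) with $\beta(t)=\exp(\alpha t)$. The two systems differ only at agent $N$. For $f^1$, put $u_{N+1}:=1$. Then $\dot u_j\ge u_{j+1}-(1-\alpha)u_j-\vm$ whenever $u_j\le1$.

\noindent\textbf{(i)} For $\alpha=0$, induction along the chain gives $\liminf u_1\ge1-N\vm$. Hence, for $d_{\max}<1/2$, no radius $r\le1/(2\vm)-2$ is sound for all chains. For fixed $\lambda$ and $\vm\to0$, the radius in Theorem \ref{thm:tracking} is therefore optimal up to the logarithmic factors.

\noindent\textbf{(ii)} For $\alpha>0$ and $\vm\le\alpha/2$, the same induction gives $\liminf u_1\ge1/2$ for every $N$. Thus Theorem \ref{thm:main}(b) fails, already for paths, if $\beta$ is allowed to grow at any positive exponential rate. $\triangleleft$
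\end{rem}

\section{Conclusions}

For coupled single integrators with subexponential sensitivity in a bounded invariant workspace, we have identified the bounded degree networks on which an arbitrarily small input reserve makes infinite horizon planning local. On these networks, the product of the individual transition systems over a neighborhood of fixed radius is complete up to that reserve, and sound against any behaviour of the remaining agents. This leads to distributed planning algorithms in which the size of every searched model is independent of the number of agents.

Several questions remain. The local models are exponential in the size of the neighborhood, and smaller representations would be needed in applications. The logarithmic gap in Remark \ref{rem:chain}(i) is open. It would also be of interest to treat underactuated agents and graphs that change with the agents' positions.

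\section{Appendix}

This section contains the proofs of Lemmas \ref{lemma:tree} and \ref{lemma:damping}.

\begin{proof}[Proof of Lemma \ref{lemma:tree}]
\textbf{STEP 1: A tree which is injective on each level.} Let $\mathcal T$ be the rooted tree of depth $h$ in which every inner node has $16$ children. We construct a map $\psi:\mathcal T\to\N$ that sends level $k$ injectively into $A_k\cap B_{k\ell}(i)$, and sends each child to within distance $\ell$ from the image of its parent. Send the root to $i$. If level $k<h$ has been mapped, then \eqref{expansion} applies to every subset of its image. By Hall's marriage theorem, applied to $16$ copies of each vertex $j$ in this image, there are pairwise disjoint sets of $16$ vertices in the sets $B_\ell(j)\cap A_{k+1}$. They define $\psi$ on level $k+1$.

\noindent\textbf{STEP 2: Extraction of an injective binary tree.} We prove the following by induction on $m$. For every node $u$ at level $h-m$ there is a random map $\pi$ from the binary words of length at most $m$ to $\mathcal T$, which sends the empty word to $u$ and the words $\omega0,\omega1$ to children of $\pi(\omega)$, such that $\psi\circ\pi$ is always injective and
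\begin{equation}\label{spread}
\mathbb P(\pi(\omega)=u')\le8^{-k}\quad\text{for all words $\omega$ of length $k$ and all nodes $u'$}.
\end{equation}
The case $m=0$ is trivial. For the inductive step, select two children $u_0,u_1$ of $u$ independently and uniformly, and then independent maps $\pi_0,\pi_1$ for them from the induction hypothesis. Let $\pi$ send the empty word to $u$, and set $\pi(0\omega):=\pi_0(\omega)$ and $\pi(1\omega):=\pi_1(\omega)$.

A node lies in the subtree of at most one child of $u$. Hence, for a word $\omega$ of length $k\ge1$, each value of $\pi(\omega)$ has probability at most $\frac1{16}8^{-(k-1)}=\frac128^{-k}$. The same bound holds for each value of $\psi(\pi(\omega))$, because $\psi$ is injective on the level of $\pi(\omega)$.

If $\psi\circ\pi$ is not injective, it takes the same value at a word $\omega$ of some length $k\ge1$ and at a word $\omega'$ of length at most $k$, which is either empty or starts with the other letter. For each $k$ there are $2^k$ choices of $\omega$ and then $2^k$ choices of $\omega'$. For each such pair, $\pi(\omega)$ and $\pi(\omega')$ are independent. Thus injectivity fails with probability at most
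\[
\sum_{k\ge1}4^k\cdot\tfrac128^{-k}=\tfrac12.
\]
Conditioning on injectivity multiplies probabilities by at most two, which gives \eqref{spread} and completes the induction. For $m=h$, any realization of $\psi\circ\pi$ is an $(\ell,h)$-tree.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:damping}]
After a shift of time, we may work on $[0,T]$. For each $j$, join $z_j'(0)$ to $z_j(0)$ by an $R$-Lipschitz curve $\Gamma_j:[0,1]\to D$, taken constant if the two points coincide. Then $\|\Gamma'(s)\|_p\le Rq^{1/p}$ for almost every $s$. Let $Z(s,\cdot)$ be the solution of \eqref{damped} with initial state $\Gamma(s)$. By \eqref{bounds} and the Gronwall Lemma, $Z$ and $\Phi:=f\circ Z$ are Lipschitz on $[0,1]\times[0,T]$.

By the theorems of Rademacher and Fubini, for almost every $s\in(0,1)$ the derivative $\Gamma'(s)$ exists, and $\partial_sZ(s,t)$, $\partial_s\Phi(s,t)$ exist for almost every $t$. Fix such an $s$ and write $X(t):=Z(s,t)$. Differentiating the integral form of \eqref{damped} by dominated convergence, we find that $Y(t):=\partial_sZ(s,t)$ exists for every $t$, is Lipschitz, and satisfies
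\[
\dot Y=\partial_s\Phi-\kappa Y,\qquad Y(0)=\Gamma'(s).
\]
Since $f$ is Lipschitz and $Z(s+\epsilon,t)=X(t)+\epsilon Y(t)+o(\epsilon)$, the vector $\partial_s\Phi(s,t)$ is, whenever it exists, the directional derivative of $f$ at $X(t)$ along $Y(t)$. Directional derivatives are positively homogeneous. Therefore $\zeta(t):=\exp(\kappa t)Y(t)$ satisfies
\begin{equation}\label{variation}
\dot\zeta(t)=\lim_{\epsilon\downarrow0}\frac{f(X(t)+\epsilon\zeta(t))-f(X(t))}{\epsilon}\quad\text{for almost every }t.
\end{equation}

Now regard $X$ as a trajectory of \eqref{system} with the admissible input $v:=w-\kappa(X-y)$. For small $\epsilon$, the curve $X+\epsilon\zeta$ lies in $D^N$ on $[0,T]$. By \eqref{variation} and dominated convergence, it satisfies \eqref{system} with the same input $v$, up to a defect whose norm has integral $o(\epsilon)$. By the Gronwall Lemma, the trajectory with input $v$ and initial state $X(0)+\epsilon\zeta(0)$ equals $X+\epsilon\zeta+o(\epsilon)$ on $[0,T]$. Apply (SA) to this trajectory and $X$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives $\|\zeta(T)\|_p\le\beta(T)\|\zeta(0)\|_p$, and hence
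\[
\|\partial_sZ(s,T)\|_p\le\beta(T)\exp(-\kappa T)Rq^{1/p}.
\]
Integration over $s\in[0,1]$ yields the assertion.
\end{proof}

\end{document}
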